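# A Short Convergence Proof for Front-Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapucci, Mansueto and Pucci proved that the sets of points generated by Front Descent methods approach Pareto stationarity uniformly. Their proof tracks the hypervolume of these sets. We give a short, self-contained proof, under the same hypotheses, that uses one property of the list of solutions and one convergent subsequence. It needs neither hypervolume nor the continuity of the steepest descent direction. The argument shows slightly more: in whatever order the points are processed, only finitely many refinement steps start from points that are not $\epsilon$-stationary. For Lipschitz gradients, the same property of the list bounds the number of these steps by $\mathcal O(\epsilon^{-m})$.

**Key words.** Multi-objective optimization; Pareto front; descent algorithms; global convergence

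## 1. Introduction

We consider the multi-objective problem

$$\min_{x\in\mathbb R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^\top, \tag{1.1}$$

with $F$ of class $C^1$. The steepest descent method of Fliege and Svaiter [4] seeks one Pareto-stationary point of (1.1). Later methods approximate the whole Pareto front by updating a list of mutually nondominated points [1, 3, 5, 7]. Their convergence is often stated along *linked sequences* [7], in which each point is generated from the previous one.

Lapucci, Mansueto and Pucci [6] introduced the *Front Descent* (FD) framework and obtained a guarantee for the entire list. Their main theorem [6, Theorem 5.15] states that even the least stationary point of the list approaches stationarity, provided it is processed first at each iteration. The proof shows that the hypervolume of the list converges and bounds its increments from below. It deduces that stepsizes vanish along a subsequence, and then derives a contradiction from the rejected Armijo steps. The nonmonotone extension by Mansueto [8] follows the same route.

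This note gives a direct proof, based on two facts. A point of the list is never worse in all objectives than a point listed earlier. Near a nonstationary point, an Armijo step lowers all objectives by a fixed amount. Hence refinement steps cannot accumulate at such a point: the outcome of one of them would beat the starting point of a later one in every objective.

Both facts have precedents. Excluding accumulation points through a locally uniform decrease is classical in scalar optimization; see Polak [9]. The closest earlier arguments are those for linked sequences in [5, Proposition 6] and [6, Proposition 5.5]. They already compare a refined point with later members of the list, and use the comparison to show that stepsizes vanish. We instead fix an acceptable stepsize at the limit point first, so that the comparison is itself the contradiction. We also apply it to all refinement steps of the run at once, so that one proposition covers both the sets and the linked sequences. Counting cubes in the objective space, as we do for the complexity bound, is an idea of [2, Lemma 3.1], also used in [6].

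Section 2 fixes the notation and section 3 describes the algorithm. Section 4 contains the proof of the theorem, followed by the complexity bound, and section 5 concludes. Statement numbers and comparisons refer to the arXiv versions of the cited works (the revised one for [6]).

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. A point $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. We write

$$\mathcal L(y)=\bigcup_{j=1}^m\{x\mid f_j(x)\le f_j(y)\},$$

so that $x\notin\mathcal L(y)$ exactly when $F(y)<F(x)$.

The function $\mathcal D(x,d)=\max_j\nabla f_j(x)^\top d$ is continuous, and positively homogeneous in $d$. Let

$$\theta(x)=\min_{d\in\mathbb R^n}\ \mathcal D(x,d)+\tfrac12\|d\|^2\ \le 0,$$

and let $v(x)$ be the unique minimizer, the *steepest common descent direction*. A point $x$ is *Pareto-stationary* if $\mathcal D(x,d)\ge0$ for all $d$, or equivalently if $\theta(x)=0$. Restricting the maximum to a nonempty set $I$ of objectives defines $\theta^I$ and $v^I$. The stationarity of a set $X$ is measured by

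$$\Theta(X)=\inf_{x\in X}\theta(x).$$

The following facts are standard (cf. [4]).

**Lemma 2.1.** *Let $x,d\in\mathbb R^n$ and $\gamma\in(0,1)$.*

*(a) $\mathcal D(x,v(x))=-\|v(x)\|^2=2\theta(x)$, and $\|v(x)\|\le\|\nabla f_1(x)\|$.*

*(b) If $\mathcal D(x,d)<0$, then $F(x+td)<F(x)+\gamma t\,\mathcal D(x,d)\mathbf 1$ for all small $t>0$.*

*Proof.* (a) Write $v=v(x)$. The function $s\mapsto s\mathcal D(x,v)+\frac{s^2}{2}\|v\|^2$ attains its minimum over $s>0$ at $s=1$, which gives the equalities. Then $\|v\|^2\le-\nabla f_1(x)^\top v\le\|\nabla f_1(x)\|\|v\|$.

(b) As $t\downarrow0$, the quotient $(f_j(x+td)-f_j(x))/t$ tends to $\nabla f_j(x)^\top d\le\mathcal D(x,d)<\gamma\mathcal D(x,d)$. ∎

## 3. Front Descent Algorithms

We restate Algorithm 4.1 of [6]. To *insert* a point in the list means to add it and to delete the points it dominates.

**Algorithm 3.1 (Front Descent).** The input is a finite set $X^0$ of mutually nondominated points, together with $\alpha_0,\Gamma_1,\Gamma_2>0$, $\delta,\gamma\in(0,1)$ and thresholds $\sigma_k\ge0$. The trial stepsizes form the set $T=\{\alpha_0\delta^h\mid h=0,1,\ldots\}$.

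Iteration $k=0,1,\ldots$ starts with the list $X^k$. Each $x\in X^k$ is taken in turn and, if it is still in the list, is *processed* as follows.

1. If $\theta(x)\ge-\sigma_k$, set $z=x$. Otherwise perform a *refinement step*:
   - Compute a common descent direction $d$. Keep it if $\mathcal D(x,d)\le-\Gamma_1\|v(x)\|^2$ and $\|d\|\le\Gamma_2\|v(x)\|$; if not, set $d=v(x)$.
   - Set $z=x+\alpha d$, where $\alpha$ is the largest $t\in T$ such that
   $$F(x+td)\le F(x)+\gamma t\,\mathcal D(x,d)\mathbf 1. \tag{3.1}$$
2. Insert $z$.
3. For each nonempty $I\subsetneq\{1,\ldots,m\}$ with $\theta^I(z)<0$, if $z$ is still in the list, perform an *exploration step*. That is, insert $w=z+tv^I(z)$, where $t\in T$ is the largest stepsize such that every $y$ in the list has $f_j(w)<f_j(y)$ for some $j$.

The list at the end of the iteration is $X^{k+1}$.

Put $c_1=\min\{1,\Gamma_1\}$ and $c_2=\max\{1,\Gamma_2\}$. By Lemma 2.1(a), every refinement step satisfies

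$$\mathcal D(x,d)\le 2c_1\theta(x)<0,\qquad \|d\|\le c_2\|\nabla f_1(x)\|. \tag{3.2}$$

## 4. Convergence Analysis

### 4.1. The list and the refinement steps

**Lemma 4.1.** *The points of the list are mutually nondominated at all times. If $y$ is in the list at some moment, and $x$ is in the list at the same or a later moment, then $x\in\mathcal L(y)$.*

*Proof.* No inserted point is dominated by a member of the list. For $w$, this follows from the test in step 3. For $z$, it holds because $F(z)\le F(x)$, so a member dominating $z$ would dominate the processed point. Insertion therefore preserves mutual nondominance.

A point is deleted only when a point dominating it is added. So once $y$ has been listed, the list always contains some $y'$ with $F(y')\le F(y)$. If $F(y)<F(x)$, this $y'$ would dominate $x$. ∎

Both line searches terminate, as in [5]. For (3.1), this follows from (3.2) and Lemma 2.1(b). In step 3, each of the finitely many $y$ in the list has either $f_j(z)<f_j(y)$ for some $j$, or $F(y)=F(z)$. Small stepsizes pass the test against $y$, by continuity in the first case and because $v^I(z)$ is a descent direction for the objectives in $I$ in the second.

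The next proposition is the core of the proof.

**Proposition 4.2.** *Let $\mathcal L(x_0)$ be compact for some $x_0\in X^0$, and let $\epsilon>0$. In the whole run of Algorithm 3.1, only finitely many refinement steps start from a point $x$ with $\theta(x)\le-\epsilon$.*

*Proof.* Suppose there are infinitely many, and write them in chronological order as $z_i=x_i+\alpha_id_i$, $i\ge1$. By Lemma 4.1, all $x_i$ lie in $\mathcal L(x_0)$. By (3.2), the $d_i$ are then bounded, and $\mathcal D(x_i,d_i)\le-\eta$ with $\eta=2c_1\epsilon$. Passing to a subsequence, we may assume that $(x_i,d_i)\to(\bar x,\bar d)$. Then $\mathcal D(\bar x,\bar d)\le-\eta<0$.

By Lemma 2.1(b), we can fix $t\in T$ with

$$F(\bar x+t\bar d)<F(\bar x)+\gamma t\,\mathcal D(\bar x,\bar d)\mathbf 1 .$$

This strict inequality persists at $(x_i,d_i)$ for all large $i$. For these $i$ the stepsize $t$ passes the test (3.1), so $\alpha_i\ge t$ and

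$$F(z_i)\le F(x_i)-\gamma t\eta\,\mathbf 1 .$$

Since $\{F(x_i)\}$ converges, for large $i$ the right-hand side is strictly less than $F(x_{i+1})$. Thus $F(z_i)<F(x_{i+1})$. But $x_{i+1}$ is in the list after $z_i$ has been inserted, which contradicts Lemma 4.1. ∎

### 4.2. Convergence of the sequence of sets

We now add the ordering rule of [6].

**Assumption 4.3.** The first point processed at iteration $k$ minimizes $\theta$ over $X^k$, for every $k$.

**Theorem 4.4** ([6, Theorem 5.15]). *Let $X^0$ be a set of mutually nondominated points, with $\mathcal L(x_0)$ compact for some $x_0\in X^0$. Let $\{X^k\}$ be generated by Algorithm 3.1 under Assumption 4.3.*

*(i) If $\sigma_k=\sigma>0$ for all $k$, then $\Theta(X^k)\ge-\sigma$ for all sufficiently large $k$.*

*(ii) If $\sigma_k\to0$, then $\Theta(X^k)\to0$.*

*Proof.* Take $\epsilon=\sigma$ in case (i), and any $\epsilon>0$ in case (ii). In both cases $\sigma_k\le\epsilon$ for large $k$. If such a $k$ has $\Theta(X^k)<-\epsilon$, then the first point $x$ processed at iteration $k$ has $\theta(x)<-\epsilon\le-\sigma_k$, and so it is refined. By Proposition 4.2 this happens only finitely often. Hence $-\epsilon\le\Theta(X^k)\le0$ for all large $k$. ∎

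The two results of [6] on sequences of points (Corollary 5.18 and Proposition 5.5) follow together. A sequence $x^k\in X^k$ is *linked* if each $x^{k+1}$ is generated while $x^k$ is processed at iteration $k$.

**Corollary 4.5.** *Let $\mathcal L(x_0)$ be compact for some $x_0\in X^0$, let $\sigma_k\to0$, and let $x^k\in X^k$ for all $k$. If Assumption 4.3 holds, or if $\{x^k\}$ is linked, then $\{x^k\}$ has accumulation points and all of them are Pareto-stationary.*

*Proof.* The sequence lies in $\mathcal L(x_0)$ by Lemma 4.1, so it has accumulation points. Moreover, $\theta(x^k)\to0$. Under Assumption 4.3 this follows from Theorem 4.4. For a linked sequence it follows from Proposition 4.2, since $x^k$ is refined whenever $\theta(x^k)<-\sigma_k$.

Let $\bar x$ be an accumulation point. Passing to the limit in $\theta(x^k)\le\mathcal D(x^k,d)+\frac12\|d\|^2$ gives $0\le\mathcal D(\bar x,d)+\frac12\|d\|^2$ for every $d$. Thus $\theta(\bar x)=0$. ∎

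### 4.3. Worst-case complexity

Hypervolume appears only here, to express the constant in the form used in [6]. For compact $\mathcal L(x_0)$, let $\zeta_j=\max_{x\in\mathcal L(x_0)}f_j(x)$. For a compact set $X\subseteq\mathcal L(x_0)$, let $V_F(X)$ be the volume of the compact set

$$\Lambda_F(X)=\{u\in\mathbb R^m\mid F(y)\le u\le\zeta\text{ for some }y\in X\}.$$

**Theorem 4.6.** *Let $\mathcal L(x_0)$ be compact for some $x_0\in X^0$, and let all gradients $\nabla f_j$ be $L$-Lipschitz, with $L>0$. Put*

$$\kappa=\min\{1,\Gamma_1/\Gamma_2^2\},\qquad \tau=\min\{\alpha_0,\ 2\delta(1-\gamma)\kappa/L\}.$$

*For every $\epsilon>0$, the number of refinement steps that start from a point with $\theta(x)\le-\epsilon$ is at most*

$$N(\epsilon)=\frac{V_F(\mathcal L(x_0))-V_F(X^0)}{(2\gamma c_1\tau\epsilon)^m}.$$

*In particular, under Assumption 4.3, at most $N(\epsilon)$ iterations satisfy both $\Theta(X^k)\le-\epsilon$ and $\Theta(X^k)<-\sigma_k$.*

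*Proof.* Either choice of direction in step 1 gives $\kappa\|d\|^2\le-\mathcal D(x,d)$. By Lipschitz continuity,

$$f_j(x+td)-f_j(x)\le t\mathcal D(x,d)+\tfrac L2t^2\|d\|^2\le t\Big(1-\frac{Lt}{2\kappa}\Big)\mathcal D(x,d).$$

So every positive $t\le2(1-\gamma)\kappa/L$ satisfies (3.1), and therefore $\alpha\ge\tau$.

List the steps in question chronologically as $x_i\mapsto z_i$. By (3.1) and (3.2), $F(z_i)\le F(x_i)-\rho\mathbf 1$, where $\rho=2\gamma c_1\tau\epsilon$. Thus the open box

$$Q_i=\{u\mid F(z_i)<u<F(x_i)\}$$

has volume at least $\rho^m$. It lies in $\Lambda_F(\mathcal L(x_0))$, because $x_i,z_i\in\mathcal L(x_0)$.

If $Q_i$ met $Q_l$ with $i<l$, we would have $F(z_i)<F(x_l)$. If $Q_i$ met $\Lambda_F(X^0)$, we would have $F(y)<F(x_i)$ for some $y\in X^0$. Lemma 4.1 excludes both. The boxes are therefore disjoint subsets of $\Lambda_F(\mathcal L(x_0))\setminus\Lambda_F(X^0)$, and comparing volumes gives the bound.

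Under Assumption 4.3, each iteration in the last assertion begins with one of the counted steps. ∎

For a constant threshold $\sigma>0$, the entire run thus performs at most $N(\sigma)$ refinement steps, summed over all points and all iterations.

**Remark 4.7.** The bound in [6, Theorem 5.19] has the same form, with two differences. It has $\Gamma_1(1-\gamma)/(\Gamma_2^2L)$ in place of $2\delta(1-\gamma)\kappa/L$, and it omits the condition $\Theta(X^k)<-\sigma_k$. Our constant is at least as good when $\delta\ge\frac12$ and $\Gamma_1\le\Gamma_2^2$, which includes the experimental setting of [6]. The extra condition is automatic when $\sigma_k<\epsilon$.

In general, neither this condition nor the dependence on $\delta$ can be dropped. Take $m=n=1$, $f_1(x)=x^2/2$, $X^0=\{1\}$, $d=v(x)$, $\alpha_0=2$, $\gamma=\frac12$ and $\delta<\frac12$. The list remains $\{1\}$, with $\Theta=-\frac12$, for as long as $\sigma_k\ge\frac12$. If instead $\sigma_k=0$ for all $k$, then $X^k=\{(1-2\delta)^k\}$, and the number of iterations with $\Theta(X^k)\le-\frac18$ is unbounded as $\delta\to0$. Theorem 4.4 is not affected by either point.

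## 5. Conclusions

The convergence of the FD iterate sets follows from the Armijo rule and the fact that the list never returns to a strictly dominated region. Exploration enters the analysis only through Lemma 4.1. All the results therefore remain valid if step 3 is replaced by any rule that inserts finitely many points, none of them dominated by a current member of the list. The argument does not cover nonmonotone variants such as [8], or variants that discard nondominated points to limit the size of the list, since Lemma 4.1 may then fail.
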